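# Near-Optimal Modality Selection under Approximate Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

A multimodal learner that can afford only $q$ of its $k$ modalities must decide which ones to keep. Cheng et al. (2022) showed that if disjoint groups of modalities share at most $\epsilon$ nats given the label, then greedy selection retains label information at least $(1-1/e)\mathrm{OPT}-q\epsilon$. Under the same dependence assumption, we remove both the factor $1-1/e$ and the factor $q$. For discrete modalities, a fixed number of labels and any fixed $\eta>0$, we give a polynomial-time algorithm that uses only samples and attains $\mathrm{OPT}-2.17\epsilon-\eta$. A coefficient below $1$ would give a polynomial-time algorithm for learning parity with noise. For arbitrary modalities and any number of labels, a corrected greedy rule attains $(1-1/e)\mathrm{OPT}-\epsilon$. We also show that neither improvement is possible from estimates of the utility alone.

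## 1 Introduction

Multimodal systems predict a target from several sources, such as cameras, microphones or road sensors. Every source adds to the cost of collecting data and training a model. It is therefore useful to find a small group of sources that predicts almost as well as any other group of its size.

Cheng et al. (2022) formalized this *modality selection* problem. They measure a group by its mutual information with the label, and they assume that the modalities are $\epsilon$-approximately independent given the label. Their main theorem is the greedy guarantee $(1-1/e)\mathrm{OPT}-q\epsilon$. This bound gives up a constant fraction of the optimum even when $\epsilon=0$. For a binary label, it is vacuous once the budget $q$ reaches $1/\epsilon$.

We show that other algorithms avoid both losses. The assumption constrains every bipartition of the modalities, which is much stronger than the approximate diminishing returns used in the greedy analysis. It implies that a mixture of boundedly many naive Bayes models predicts well from every subset of modalities. We search over subsets and mixtures together, and we compare them by their loss under the true distribution. Our contributions are:

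- An algorithm that attains $\mathrm{OPT}-\frac{e+1}{e-1}\epsilon-\eta$ from samples, in polynomial time for fixed $\eta$ and a fixed number of labels (Theorem 7, the main result).
- A greedy rule that replaces $q\epsilon$ by $\epsilon$ for arbitrary modalities and any number of labels (Theorem 3).
- Lower bounds. The coefficient of $\epsilon$ in Theorem 7 is optimal within a factor $2.17$ unless noisy parities are easy to learn. For algorithms that only query the utility, the term $q\epsilon$ is nearly tight (Propositions 9 and 10).

## 2 Preliminaries

We first fix notation and then recall the guarantee to be improved.

### 2.1 Notation and Setup

The modalities are $X_1,\dots,X_k$, indexed by $V=[k]$. The label $Y$ takes $\kappa\ge2$ values, and $P$ is the joint law. We write $X_S=(X_i)_{i\in S}$ and $X_{<i}=X_{[i-1]}$. Logarithms are natural, and $D(\cdot\|\cdot)$ is relative entropy. A measure $\mu$ has total mass $|\mu|$, and $(\mu-\nu)_+$ is the pointwise positive part.

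The utility of a set is $f(S)=I(X_S;Y)$. Given a budget $q$, we let $O$ be a set attaining $\mathrm{OPT}=\max_{|S|\le q}f(S)$.

**Assumption 1** ($\epsilon$-approximate conditional independence; Cheng et al., 2022). *All disjoint $S,S'\subseteq V$ satisfy $I(X_S;X_{S'}\mid Y)\le\epsilon$.*

### 2.2 Submodular Optimization

A set function $g$ is submodular if the gain $g(S\cup\{i\})-g(S)$ is nonincreasing in $S\subseteq V\setminus\{i\}$. The greedy algorithm starts from the empty set and repeatedly adds an element of largest gain. Its analysis by Nemhauser et al. (1978) extends as follows.

**Theorem 1** (Cheng et al., 2022). *Under Assumption 1, $p\le q$ greedy steps on $f$ produce a set $S_p$ with*
$$f(S_p)\ge(1-e^{-p/q})\,\mathrm{OPT}-q\epsilon .$$

## 3 Modality Selection

Section 3.1 removes the factor $q$. Section 3.2 also removes the factor $1-1/e$, and Section 3.3 gives lower bounds. All proofs are in the appendix.

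### 3.1 Corrected Utility Function

In this subsection the modalities may be arbitrary random variables. The utility is uniformly close to an exactly submodular function whose gains have a simple form.

**Proposition 2.** *Under Assumption 1, there is a submodular function $g$ with $g(\emptyset)=0$ and $f\le g\le f+\epsilon$ such that, for $i\notin S$,*
$$g(S\cup\{i\})-g(S)=I(X_i;X_{<i},Y)-I(X_i;X_S).$$

The *corrected greedy rule* adds the modality that maximizes this score, and it adds nothing if no score is positive. The first term is computed once per modality, so $p$ steps use $O(pk)$ mutual information evaluations.

**Theorem 3.** *Under Assumption 1, $p\le q$ steps of the corrected greedy rule produce a set $S_p$ with*
$$f(S_p)\ge(1-e^{-p/q})\,\mathrm{OPT}-\epsilon .$$

The dependence is paid for only once, when we pass from $g$ back to $f$.

### 3.2 Modality Selection via Mixture Approximation

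Now let each $X_i$ take values in $[a]$, and put $N=ka$. The algorithm sees only independent samples from $P$. Since $\mathrm{OPT}\le\log\kappa$, we may assume $\epsilon\le\log\kappa$. A *constant* may depend on $\kappa$ and on the fixed parameters of a statement, but not on $k,a,q,\epsilon$ or $P$. Set
$$c_0=\frac{e+1}{e-1}<2.17 .$$

A *component* is a distribution $Q(x,y)=\mathbf 1[y=y_Q]\prod_iQ_i(x_i)$. An *$M$-model* is a uniform mixture of $M$ components in which every $Q_i(b)$ is a positive multiple of $1/(MN)$.

**Proposition 4.** *For every $\beta\in(0,1)$ there is a constant $M$ with the following property. Under Assumption 1, there are an $M$-model $\bar Q$ and a distribution $\bar P$ with*
$$\|\bar P-P\|_1\le\beta,\qquad D(\bar P\|\bar Q)\le c_0\epsilon+\beta .$$

In total variation this gives an error only of order $\sqrt{\epsilon+\beta}$. To obtain an error linear in $\epsilon$, we use models as predictors and minimize their loss under $P$. The first step is to find product measures that dominate most of $P$.

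**Proposition 5.** *Fix $K,M\ge1$ and $\alpha\in(0,1)$. There are constants $K',n_0$ and a polynomial-time algorithm that uses samples from any $P$ to compute a list $\mathcal L$ of at most $n_0$ components $U$, all with $U_i(b)\ge1/(2N)$, such that the following holds. For each fixed component $Q$ with all $Q_i(b)\ge1/(MN)$, with probability at least $1-\alpha$ some $U\in\mathcal L$ satisfies*
$$\big|(\min(P,KQ)-K'U)_+\big|\le4\alpha .$$

A function on $[a]^k$ has *degree at most $d$* if it is a sum of functions of at most $d$ coordinates each. A measure $w$ with $|w|\le1$ is *$(K,d)$-tame for $U$* if $\int p^2\,dw\le K\,\mathbb E_Up^2$ for all such functions $p$. This is a semidefinite constraint on $w$.

A *candidate* $\theta$ consists of a set $S$ with $|S|\le q$ and the restriction of an $M$-model to $S$. That is, it has labels $y_m$ and marginals $Q_i^m$ for $m\in[M]$ and $i\in S$. Its likelihood ratios against $U$ are
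$$R^U_\theta(x)=\Big(\prod_{i\in S}\frac{Q_i^m(x_i)}{U_i(x_i)}\Big)_{m\in[M]} .$$
Under tame measures, polynomially many candidates represent all the others.

**Proposition 6.** *Fix $M,K,n_0$, a number $\delta>0$, and a finite family $\mathcal F$ of bounded Lipschitz functions on $[0,\infty)^M$. There are a constant $d$ and a polynomial-time algorithm with the following behavior. Its input is at most $n_0$ pairs $(U,w_U)$, where all $U_i(b)\ge1/(2N)$ and $w_U$ is an explicitly listed $(K,d)$-tame measure for $U$. Its output is a list $\mathcal C$ of candidates. For every candidate $\theta$, some $\theta'\in\mathcal C$ with the same labels satisfies*
$$\Big|\int\Phi(R^U_\theta)\,dw_U-\int\Phi(R^U_{\theta'})\,dw_U\Big|\le\delta\qquad\text{for all }U\text{ and all }\Phi\in\mathcal F .$$

The full algorithm computes $\mathcal L$ and splits most of a fresh sample into tame pieces. It then builds $\mathcal C$ and returns the candidate of least empirical loss.

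**Theorem 7.** *Fix $\kappa$ and $\eta\in(0,1)$. There is an algorithm that takes $q$ and samples from $P$, runs in time polynomial in $ka$, and returns a set $\hat S$ with $|\hat S|\le q$. Under Assumption 1, with probability at least $0.9$,*
$$I(X_{\hat S};Y)\ \ge\ \mathrm{OPT}-\frac{e+1}{e-1}\,\epsilon-\eta .$$
*The algorithm does not need to know $\epsilon$.*

**Corollary 8.** *On the same event, the algorithm also returns an explicit predictor $\hat\pi(y\mid x_{\hat S})$ with*
$$\mathbb E[-\log\hat\pi(Y\mid X_{\hat S})]\le\min_{|S|\le q}H(Y\mid X_S)+c_0\epsilon+\eta .$$

**Comparison to previous results.** Cheng et al. (2022) bound the excess cross-entropy of the greedy set by $\mathrm{OPT}/e+q\epsilon$, given exact utilities and the Bayes predictor. Corollary 8 gives $2.17\epsilon+\eta$ for a predictor learned from samples.

Theorem 7 has two limitations. Its exponent depends on $\eta$ and $\kappa$, and we do not estimate it, so the result concerns polynomial-time approximability and is not a practical method. Also, the error $\eta$ is additive. Theorem 3 has neither limitation, and its bound is at least that of Theorem 1 for all parameter values.

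### 3.3 Lower Bounds

Some loss proportional to $\epsilon$ appears to be unavoidable for efficient algorithms that use samples.

**Proposition 9.** *Suppose Theorem 7 holds for $\kappa=a=2$ with some $c\in[0,1)$ in place of $c_0$. Then parities can be learned in polynomial time from uniform examples, at every constant noise rate in $(0,1/2)$.*

Both of our algorithms look at the dependence between modalities, through mutual information in one case and through samples in the other. Utility values alone do not suffice, even when they are extremely accurate.

**Proposition 10.** *Fix an integer $r\ge1$. For all large $q$, and all $k$ large in terms of $q$ and $r$, there is a random instance with a binary label, $a=6$, $\epsilon=O_r(\log q/q)$ and $\mathrm{OPT}\ge1/4$, together with an oracle for $f$, such that:*

1. *The oracle is exact on sets of size below $\sqrt k$, and it has error at most $e^{-\sqrt k/q^2}$ on all other sets.*
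2. *Any algorithm that accesses the instance through at most $k^r$ oracle queries, and selects at most $q$ modalities, obtains utility at most $1/q$ with probability at least $0.99$.*

For such algorithms, a guarantee $c\,\mathrm{OPT}-\Lambda(q)\epsilon$ with fixed $c>0$ therefore requires $\Lambda(q)=\Omega(q/\log q)$. This includes the greedy algorithm of Theorem 1 with exact utilities. On the same instances, Theorem 7 loses only $\eta+O(\log q/q)$.

## 4 Related Work

**Modality and Feature Selection.** Krause and Guestrin (2005) proved the $1-1/e$ guarantee under exact conditional independence. They also proved matching NP-hardness, using a target with exponentially many values, so there is no conflict with Theorem 7. The closest work to ours is Cheng et al. (2022), and we know of no stronger bound under Assumption 1. Recent analyses of view and feature selection give greedy bounds under exact conditional independence or in terms of a submodularity ratio (Liu and Jiang, 2026; Tang, 2026).

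**Submodular Optimization.** Horel and Singer (2016) and Chierichetti et al. (2020) study general approximately submodular functions. Narasimhan and Bilmes (2005) and Iyer and Bilmes (2012) optimize a difference of submodular functions by replacing one term with a modular bound along a chain. The latter apply this to mutual information. Proposition 2 uses the same bound and observes that Assumption 1 makes it accurate on every set.

**Mixtures and Approximation Schemes.** Austin (2018) obtains mixtures of near-product measures by conditioning on coordinates and then subsampling. His hypothesis is small dual total correlation, and his conclusion is in transportation distance. Proposition 4 follows this pattern, with the soft-covering argument that goes back to Wyner (1975). Proposition 5 adapts filtering (Diakonikolas et al., 2016) and its branching version for list decoding (Diakonikolas et al., 2018). Dynamic programming over short signatures was used for independent variables by Li and Deshpande (2011) and Li and Yuan (2013). Proposition 6 extends that approach to tame measures, using moment matching and a spectral truncation in the spirit of Frieze and Kannan (1999) and De and Servedio (2014).

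## 5 Conclusion

Under approximate conditional independence, the cost of dependence in modality selection need not grow with the budget. For discrete modalities and a fixed number of labels, the factor $1-1/e$ is unnecessary as well. If noisy parities are hard to learn, the best coefficient of $\epsilon$ attainable from samples in polynomial time lies between $1$ and $(e+1)/(e-1)$. Its exact value remains open, as does a practical algorithm with this guarantee.

## A Preliminary for Missing Proofs

We describe semidefinite programs and eigenvector computations as exact. Inverse-polynomial accuracy suffices wherever they are used, after a change of constants.

**Lemma 11.** *For distributions $\mu,\nu$ on a finite set and $L>1$,*
$$\mu\{\mu>L\nu\}\le\frac{D(\mu\|\nu)+1}{\log L}.$$

*Proof.* The negative part of $\log(\mu/\nu)$ has $\mu$-mean at most $\mathbb E_\mu[\nu/\mu]\le1$. So the positive part has mean at most $D(\mu\|\nu)+1$. Apply Markov's inequality. ∎

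**Lemma 12.** *Let $\pi(y\mid x_S)$ be a predictor, let $\gamma\in(0,1)$, and put $\ell=-\log\max(\gamma,\pi)$. Let $\hat\pi$ be the predictor proportional to $\max(\gamma,\pi)$. Under any joint law,*
$$H(Y\mid X_S)\le\mathbb E[-\log\hat\pi]\le\mathbb E\ell+\kappa\gamma .$$

*Proof.* The first inequality is Gibbs' inequality. For the second, the normalizing sum is at most $1+\kappa\gamma$. ∎

**Lemma 13.** *Let $\Psi:\mathbb R^n\to\mathbb R$ be bounded and continuous, and let $C,\delta>0$. The following holds for all large $d$. Suppose two measures of mass at most one both satisfy $\int z_m^{2l}\le C(2l)!$ for all $m\in[n]$ and $1\le l\le d$. Suppose also that their mixed moments of orders $0,\dots,d$ differ by at most $1/d$. Then their integrals of $\Psi$ differ by at most $\delta$.*

*Proof.* Otherwise take counterexamples with $d\to\infty$. Both sequences are tight, so they converge weakly along a subsequence. The bounds on higher moments make every monomial uniformly integrable. Hence the two limits have the same moments and satisfy the bounds for all $l$. Their moment generating functions are finite near zero, so the limits are equal. This contradicts the gap in the integrals of $\Psi$. ∎

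## B Missing Proofs

### B.1 Proofs of Proposition 2 and Theorem 3

Let $\mathrm{TC}(S\mid Z)$ be the relative entropy between the law of $X_S$ given $Z$ and the product of its marginals, averaged over $Z$. For disjoint sets, the chain rule gives
$$\mathrm{TC}(S\cup S'\mid Y)=\mathrm{TC}(S\mid Y)+\mathrm{TC}(S'\mid Y)+I(X_S;X_{S'}\mid Y).\tag{1}$$
Define
$$\Delta(S)=\sum_{i\in S}I(X_i;X_{<i}\mid Y)-\mathrm{TC}(S\mid Y),\qquad g=f+\Delta .$$
By (1), $\mathrm{TC}(S\mid Y)=\sum_{i\in S}I(X_i;X_{S\cap[i-1]}\mid Y)$, which is finite. Therefore $\Delta\ge0$ and $\Delta(V)=0$. Using (1) again,
$$\Delta(S)+\Delta(V\setminus S)=I(X_S;X_{V\setminus S}\mid Y)\le\epsilon .$$
Thus $f\le g\le f+\epsilon$.

The gain of $i$ at $S$ is $I(X_i;Y\mid X_S)+I(X_i;X_{<i}\mid Y)-I(X_i;X_S\mid Y)$. Expanding $I(X_i;X_S,Y)$ in both orders shows that this equals $I(X_i;X_{<i},Y)-I(X_i;X_S)$. That expression is nonincreasing in $S$, which proves Proposition 2.

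For Theorem 3, monotonicity of $f$ and submodularity of $g$ give
$$\mathrm{OPT}\le f(S_t\cup O)\le g(S_t\cup O)\le g(S_t)+q\big(g(S_{t+1})-g(S_t)\big).$$
This also holds when no gain is positive and $S_{t+1}=S_t$. By induction, $\mathrm{OPT}-g(S_p)\le(1-1/q)^p\,\mathrm{OPT}$. Finally, $f(S_p)\ge g(S_p)-\epsilon$. ∎

### B.2 Proof of Proposition 4

**Step 1: conditioning makes each half nearly a product.** Let $V_t$ contain each index independently with probability $t$. Put
$$F(t)=\mathbb E\,H(X_{V_t}\mid Y)-tH(X_V\mid Y).$$
Its derivative is $\sum_i\mathbb E\,H(X_i\mid X_{V_t\setminus\{i\}},Y)-H(X_V\mid Y)$, which is nonincreasing. So $F$ is concave, with $F(0)=F(1)=0$. For a uniformly random set $A\subseteq V$,
$$2F(1/2)=\mathbb E\,I(X_A;X_{V\setminus A}\mid Y)\le\epsilon .$$

For $s\in[0,1/2]$, form $B$ by keeping each element of $V\setminus A$ with probability $2s$. Then $B$ has the law of $V_s$, and $A\cup B$ has the law of $V_{s+1/2}$. Given $i\in A$, the set $B$ has the law of $V_s\setminus\{i\}$. Hence
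$$\psi(s):=\mathbb E\,\mathrm{TC}(A\mid X_B,Y)=\tfrac12F'(s)+F(s)-F(s+\tfrac12).$$
Concavity gives $F(s+\frac12)\ge(1-2s)F(\frac12)$. Therefore
$$\int_0^{1/2}2e^{2s}\psi(s)\,ds\le eF(\tfrac12)-(e-2)F(\tfrac12)\le\epsilon .$$
The weight $2e^{2s}$ has integral $e-1$, so $\psi(s)\le\epsilon/(e-1)$ for some $s$. Apply this to both $A$ and its complement. We obtain a partition $V=A_1\sqcup A_2$ and sets $B_j\subseteq V\setminus A_j$ with
$$\sum_{j=1}^2\mathrm{TC}(A_j\mid X_{B_j},Y)\le\frac{2\epsilon}{e-1}.\tag{2}$$

**Step 2: a latent variable.** Given $(X,Y)$, draw $Z_1$ and $Z_2$ independently, where $Z_j$ follows the conditional law of $X_{B_j}$ given $(X_{A_j},Y)$. Then $(X_{A_j},Z_j,Y)$ has the same law as $(X_{A_j},X_{B_j},Y)$. Subadditivity of entropy and the conditional independence of the two draws give
$$I(X;Z_1,Z_2\mid Y)\le\sum_jI(X_{A_j};Z_j\mid Y)\le2\epsilon .$$
Let $Z=(Y,Z_1,Z_2)$. Then $I(X,Y;Z)\le\log\kappa+2\epsilon\le3\log\kappa$. By Assumption 1,
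$$H(X\mid Z)\ge\sum_jH(X_{A_j}\mid Y)-\epsilon-\sum_jI(X_{A_j};Z_j\mid Y)=\sum_jH(X_{A_j}\mid Z_j,Y)-\epsilon .$$
Also, $H(X_i\mid Z)\le H(X_i\mid Z_j,Y)$ for $i\in A_j$. Together with (2), this gives
$$\mathrm{TC}(V\mid Z)\le\epsilon+\frac{2\epsilon}{e-1}=c_0\epsilon .$$

**Step 3: subsampling.** Let $P_z$ be the law of $(X,Y)$ given $Z=z$. Let $Q_z$ be the product of its marginals, which is a component because $z$ determines the label. Draw $z_1,\dots,z_M$ independently from the law of $Z$, and set
$$\bar P=\frac1M\sum_mP_{z_m},\qquad \bar Q_0=\frac1M\sum_mQ_{z_m}.$$
By joint convexity, $\mathbb E\,D(\bar P\|\bar Q_0)\le c_0\epsilon$.

Split the density $P_z/P$ according to whether it exceeds $L$. At each point, the lower part has variance at most $L$ over $z$. By Lemma 11, applied to the joint law of $(X,Y)$ and $Z$, the upper part has expected mass at most $(3\log\kappa+1)/\log L$. Hence
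$$\mathbb E\|\bar P-P\|_1\le\sqrt{L/M}+\frac{2(3\log\kappa+1)}{\log L}.$$
Put $\Lambda=(c_0\log\kappa+1)/\beta$. Choose $L$, and then $M\ge4/\beta$, so that this bound is at most $\beta/(2\Lambda)$. Some outcome then satisfies
$$D(\bar P\|\bar Q_0)+\Lambda\|\bar P-P\|_1\le c_0\epsilon+\beta/2 .$$
In particular, $\|\bar P-P\|_1\le\beta$.

**Step 4: rounding.** Replace each marginal probability $u$ by $(\lfloor(MN-a)u\rfloor+1)/(MN)$, and assign any leftover mass to one symbol. Each new probability is at least $1-1/(Mk)$ times the old one. The resulting $M$-model therefore satisfies $\bar Q\ge(1-1/M)\bar Q_0$. The divergence grows by at most $2/M\le\beta/2$. ∎

### B.3 Proof of Proposition 5

Encode $x\in[a]^k$ by its indicator vector in $\{0,1\}^N$, with coordinates $j=(i,b)$. Let $\hat P$ be the empirical distribution. For a measure $w$, define
$$\mathcal A(w)=\Big\{A\succeq0:\ A_{jj}\le1\text{ for all }j,\quad\sum_jA_{jj}\int x_j\,dw\le1\Big\}.$$
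Write $\|v\|_A^2=v^\top Av$. Set $C_1=4K^2/\alpha^2$ and $r=\sqrt{C_1}/\alpha$.

**The algorithm.** For each label $y$, start with $w$ equal to the restriction of $\hat P$ to that label, and repeat the following round. Let $u=\int x\,dw/|w|$. Find $A\in\mathcal A(w)$ maximizing $\int\|x-u\|_A^2\,dw$. Distances and balls in this round refer to $\|\cdot\|_A$. Call a sample point *heavy* if its ball of radius $2r$ has $w$-mass at least $\alpha$.

1. If the maximum is at most $100r^2/\alpha$, stop. Output the component with label $y$ and marginals $U_i(b)=(1-\frac1{2k})u_{(i,b)}+\frac1{2N}$.
2. Otherwise, if two heavy points are more than $6r$ apart, create two branches. Each branch deletes the ball of radius $2r$ around one of the two points.
3. Otherwise take a heavy point $c$ and put $\tau(x)=\|x-c\|_A^2$. Multiply $w(x)$ by $1-\tau(x)/\max_{\operatorname{supp}w}\tau$.

Discard a branch if $w=0$, or if step 3 finds no heavy point. Add one component with uniform marginals so that the list is nonempty.

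Every round that continues shrinks the support of $w$, and every branching removes mass at least $\alpha$. So the time is polynomial, and the list has at most $n_0=\lceil\kappa2^{1/\alpha}\rceil+1$ entries.

**Sample conditions.** Fix $Q$, and let $\nu=\min(P,KQ)$ and $\lambda=\mathbb E_Qx$. We may assume $|\nu|>4\alpha$, since otherwise the claim is trivial. Put $\hat\nu=(\nu/P)\hat P\le\hat P$. For $J\subseteq[N]$, let $E_J$ be the event that $x_j=1$ for some $j\in J$. With polynomially many samples, with probability at least $1-\alpha$,
$$\int(x-\lambda)(x-\lambda)^\top d\hat\nu\preceq2K\operatorname{diag}(\lambda),\qquad|\hat\nu(E_J)-\nu(E_J)|\le\alpha\ \text{ for all }J.\tag{3}$$
Indeed, the population matrix is at most $K\operatorname{Cov}_Q(x)\preceq K\operatorname{diag}(\lambda)$, and $\lambda_j\ge1/(MN)$. It suffices to apply Hoeffding's inequality to the $N^2$ matrix entries and the $2^N$ events. Taking $J=[N]$ gives $|\hat\nu|\ge3\alpha$.

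**A good branch.** In the run for label $y_Q$, apply to $\hat\nu$ the same deletions and multipliers as to $w$. Call the result $\nu'$, so that $\nu'\le w$. We show by induction that on some branch, each round removes from $\nu'$ at most $\alpha$ times the mass that it removes from $w$. As long as this holds, $\nu'$ has lost at most $\alpha$ in total, so $|\nu'|\ge2\alpha$.

Take any $A\in\mathcal A(w)$ and let $t=\sum_jA_{jj}\lambda_j$. By Cauchy–Schwarz, (3) and $A_{jj}^2\le A_{jj}$,
$$2\alpha t\le\int\sum_jA_{jj}x_j\,d\nu'+\Big|\int\sum_jA_{jj}(x_j-\lambda_j)\,d\nu'\Big|\le1+\sqrt{2Kt}.$$
Thus $t\le2K/\alpha^2$, and (3) gives
$$\int\|x-\lambda\|_A^2\,d\nu'\le2Kt\le C_1.\tag{4}$$
The ball of radius $r$ around $\lambda$ therefore misses at most $\alpha^2$ of the mass of $\nu'$. It contains mass at least $\alpha$, so it contains a heavy point.

In step 2, one of the two points is more than $3r$ from $\lambda$. Deleting its ball removes at most $\alpha^2$ from $\nu'$ and at least $\alpha$ from $w$.

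In step 3, $\|c-\lambda\|_A\le7r$, so $\int\tau\,d\nu'\le2C_1+98r^2\le100r^2$. On the other hand, $\int\tau\,dw\ge\int\|x-u\|_A^2\,dw>100r^2/\alpha$. This completes the induction, and the good branch ends in step 1.

**The output dominates most of $\nu$.** At termination, (4) and the stopping rule give
$$\|u-\lambda\|_A^2\le C_2:=101r^2/\alpha^2\qquad\text{for all }A\in\mathcal A(w).$$
Let $\Delta=\sum_j(u_j-\lambda_j)^2/(u_j+\lambda_j)$ and $\varphi_j=(u_j-\lambda_j)/(u_j+\lambda_j)$. If $\Delta\ge1$, then $A=\varphi\varphi^\top/\Delta$ lies in $\mathcal A(w)$, and $\|u-\lambda\|_A^2=\Delta$. Hence $\Delta\le C_2$ in all cases.

Put $L=3C_2/\alpha$ and $J=\{j:\lambda_j>Lu_j\}$. Each $j\in J$ contributes at least $\lambda_j/3$ to $\Delta$. So $w(E_J)\le\sum_{j\in J}u_j\le\alpha$. It follows that $\hat\nu(E_J)\le2\alpha$ and $\nu(E_J)\le3\alpha$.

Let $U^0$ be the component with label $y_Q$ and marginals $u$. Summing over the coordinates $j$ of a single modality,
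$$\sum_{j\notin J}\frac{\lambda_j^2}{u_j}=\sum_{j\notin J}(2\lambda_j-u_j)+\sum_{j\notin J}\frac{(\lambda_j-u_j)^2}{u_j}\le1+(L+1)\sum_j\frac{(\lambda_j-u_j)^2}{\lambda_j+u_j}.$$
Multiplying over modalities gives $\sum_{x\notin E_J}Q(x)^2/U^0(x)\le C_3:=e^{(L+1)C_2}$.

By Markov's inequality and $\nu\le KQ$, the points outside $E_J$ with $Q>(KC_3/\alpha)U^0$ have $\nu$-mass at most $\alpha$. At the other points outside $E_J$, we have $\nu\le(K^2C_3/\alpha)U^0$. Since $U\ge U^0/2$, the proposition holds with $K'=2K^2C_3/\alpha$. ∎

### B.4 Proof of Proposition 6

For one pair $(U,w)$, we construct a sketch of constant dimension such that candidates with close sketches have close integrals. We then enumerate the sketches for all pairs together. Throughout, $\mathbb E$ denotes expectation under $U$.

For $i\in S$, put $s_i^m=\sqrt{Q_i^m/U_i}-1$. Let $\phi_i^m$ be $2\log(1+s_i^m)$ clipped to $[-L,L]$, where $L\ge2$ is chosen below. Both functions are zero for $i\notin S$. Define
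$$h^m=\sum_i\mathbb E(s_i^m)^2,\qquad\Sigma^m(x)=\sum_i\phi_i^m(x_i).$$

**Step 1: reduction to sums of bounded terms.** Fix $m$, drop it from the notation, and write $R$ for the $m$th likelihood ratio. Since $\mathbb E(1+s_i)^2=1$, the sum $\sigma=2\sum_is_i$ has mean $-h$ and variance at most $4h$. Also, $\log R\le\sigma$. Let $\zeta>0$ be a small constant.

For $h>0$, tameness gives $w\{\sigma>-h/2\}\le16K/h$. So there is a constant $h_0$ such that $h\ge h_0$ implies $R\le\zeta$ outside a set of $w$-mass $\zeta$.

If $h\le h_0+2$, tameness gives, for $t>0$,
$$w\{\sigma>t\}\le\frac{4K(h_0+2)}{t^2},\qquad w\{\exists i:2\log(1+s_i)>L\}\le\frac{K(h_0+2)}{(e^{L/2}-1)^2}.$$
Outside these two events there are two cases. If no term is clipped, then $R=e^\Sigma$. Otherwise some term is clipped from below. Since $\phi_i\le2s_i$ and $2s_i\ge-2$ for all $i$, we then have $\log R\le\Sigma\le t-L+2$. Choose $t$, and then $L$, so that $|R-e^\Sigma|\le\zeta$ outside a set of mass $\zeta$.

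Now suppose that the values $h^m$ of $\theta$ and $\theta'$ differ by at most $1$. Call $m$ *active* if $h^m\le h_0+1$ for $\theta$. Given $\Phi\in\mathcal F$, let $\Psi(z)$ be the value of $\Phi$ at the vector with entries $e^{z_m}$ for active $m$ and $0$ otherwise. If $\zeta$ is small enough, both candidates satisfy
$$\Big|\int\Phi(R)\,dw-\int\Psi\big((\Sigma^m)_{m\text{ active}}\big)\,dw\Big|\le\delta/3.\tag{5}$$
Only finitely many functions $\Psi$ arise, and they are bounded and continuous.

**Step 2: moments suffice.** Considering $|s_i|\le1/2$ and $|s_i|>1/2$ separately gives
$$|\phi_i|\le2L|s_i|,\qquad|\phi_i-2s_i|\le(4L+4)s_i^2 .$$
For active $m$, both $\sum_i\mathbb E\phi_i^2$ and $\sum_i|\mathbb E\phi_i|$ are therefore bounded by a constant. So is
$$\mathbb Ee^{\pm\Sigma}\le\exp\Big(\sum_i|\mathbb E\phi_i|+e^L\sum_i\mathbb E\phi_i^2\Big).$$
The $l$th power of $\Sigma^m$ has degree at most $l$. Tameness thus gives $\int(\Sigma^m)^{2l}dw\le C(2l)!$ for $l\le d$, where $C$ does not depend on $d$.

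Choose $d$ by Lemma 13, with accuracy $\delta/3$, for all the functions $\Psi$. By (5), it remains to make the mixed moments of the active sums under $w$, up to order $d$, agree to within $1/d$.

**Step 3: a sketch that controls the moments.** Let $\mathcal H$ be the space of tuples $v=(v_i)_{i\in V}$ of functions $v_i:[a]\to\mathbb R$ with $\mathbb Ev_i=0$. Give it the norm $\|v\|^2=\sum_i\mathbb Ev_i^2$. For $1\le r\le d$, define the symmetric multilinear form
$$T_r(v^1,\dots,v^r)=\frac1{r!}\sum_{i_1,\dots,i_r\text{ distinct}}\int\prod_{l=1}^rv^l_{i_l}(x_{i_l})\,dw .$$

Take a product orthonormal basis of $L^2(U)$ whose factor bases include the constant function. Let $\chi$ range over its elements of degree at most $d$, and put $p=\sum_\chi(\int\chi\,dw)\chi$. Then $\mathbb Ep^2=\int p\,dw\le\sqrt{K\,\mathbb Ep^2}$. The Hilbert–Schmidt norms therefore satisfy
$$\sum_{r=1}^d\|T_r\|_{\rm HS}^2\le\sum_\chi\Big(\int\chi\,dw\Big)^2\le K .$$

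View $T_r$ as a linear map $\mathcal H\to\mathcal H^{\otimes(r-1)}$. For a constant $\tau\in(0,1)$, let $\Pi$ be the projection onto the eigenspaces of $\sum_rT_r^*T_r$ with eigenvalue above $\tau^2$. This projection does not depend on the candidate, and its rank is at most $K/\tau^2$. Splitting the first argument gives
$$|T_r(v^1,\dots,v^r)|\le\big(\sqrt K\,\|\Pi v^1\|+\tau\|v^1\|\big)\prod_{l\ge2}\|v^l\| .\tag{6}$$

Write $\phi_i=(\phi_i^m)_m$ and $G_i(z)=\mathbb Ee^{\langle z,\phi_i\rangle}$. As formal power series in $z=(z_1,\dots,z_M)$, expand
$$\log G_i(z)=\sum_{\mathbf n\ne0}c_{\mathbf n,i}z^{\mathbf n},\qquad\frac{e^{\langle z,\phi_i(b)\rangle}}{G_i(z)}=1+\sum_{\mathbf n\ne0}v_{\mathbf n,i}(b)z^{\mathbf n}.$$
Put $c_{\mathbf n}=\sum_ic_{\mathbf n,i}$, $v_{\mathbf n}=(v_{\mathbf n,i})_i\in\mathcal H$ and $v(z)=\sum_{\mathbf n}v_{\mathbf n}z^{\mathbf n}$. Multiplying over $i$ and integrating gives, up to terms of degree above $d$,
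$$\int e^{\langle z,\Sigma\rangle}dw=\exp\Big(\sum_{\mathbf n}c_{\mathbf n}z^{\mathbf n}\Big)\Big(|w|+\sum_{r=1}^dT_r(v(z),\dots,v(z))\Big).\tag{7}$$
The *sketch* of a candidate consists of all $h^m$, $c_{\mathbf n}$ and $\Pi v_{\mathbf n}$ with $1\le|\mathbf n|\le d$.

Suppose $\mathbf n$ is supported on active indices. Then $c_{\mathbf n,i}$ and $v_{\mathbf n,i}$ are fixed linear combinations of products of active $\phi_i^m$ and their mixed moments, each of total degree $|\mathbf n|$. Since $|\phi_i^m|\le L$,
$$\mathbb Ev_{\mathbf n,i}^2=O\Big(\sum_{m\text{ active}}\mathbb E(\phi_i^m)^2\Big).$$
The same bound holds for $|c_{\mathbf n,i}|$ when $|\mathbf n|\ge2$. When $|\mathbf n|=1$, the coefficient $c_{\mathbf n,i}$ is a mean $\mathbb E\phi_i^m$. By Step 2, $|c_{\mathbf n}|$ and $\|v_{\mathbf n}\|$ are thus bounded by constants independent of $\tau$.

Suppose two sketches are within Euclidean distance $\tau$. In (7), set the inactive variables to zero and change the arguments of each $T_r$ one at a time. By (6) and symmetry, the active moments of order at most $d$ differ by $O(\tau)$, with a constant independent of $\tau$. Choose $\tau$ so that this is at most $1/d$. The two candidates then satisfy the required inequality for $(U,w)$.

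**Step 4: enumeration.** Express $\Pi v_{\mathbf n}$ in an orthonormal basis of the range of $\Pi$, and concatenate the sketches for all pairs $(U,w_U)$. The result is a sum of contributions from the indices $i\in S$. The contribution of $i$ is a fixed polynomial in constantly many statistics
$$\mathbb E(s_i^m)^2,\qquad\mathbb E\phi_i^{\mathbf n},\qquad\mathbb E[\omega_i\phi_i^{\mathbf n}],$$
where $\omega$ ranges over the basis vectors. Each statistic is a sum over $b\in[a]$. Its $b$th term depends on the candidate only through $(Q_i^m(b))_m$, and the absolute values of its terms sum to at most a constant.

Round each term to a multiple of $\xi/N$, where $\xi$ is a small constant. For each $i$, run a dynamic program over $b=1,\dots,a$. Its state records the rounded partial statistics and the $M$ partial sums of the probabilities $Q_i^m(b)$. There are polynomially many states, and at most $(MN)^M$ choices per symbol. Keep one representative for every final state in which all $M$ probability sums equal one.

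Evaluate the contribution of each such state from its rounded statistics, and round it to multiples of $\xi/k$. Every choice of marginals leading to that state has true contribution within $O(\xi/k)$ of this value.

Run a second dynamic program over $i=1,\dots,k$. At each index it either skips the modality or adds one of these contributions. It records the running sum and the number of selected modalities, which may not exceed $q$. Again there are polynomially many states, and we keep one representative for each.

Every candidate leads to a final state, and its sketch is within $O(\xi)$ of the sketch of that state's representative. Choose $\xi$ so that this distance is at most $\tau$. The sketch does not involve the labels, so we form $\mathcal C$ by attaching all $\kappa^M$ label vectors to each representative. ∎

### B.5 Proofs of Theorem 7 and Corollary 8

Set $\gamma=\eta/(4\kappa)$, $B=\log(1/\gamma)$ and $\beta=\eta/(8+20B)$. Take $M$, $\bar P$ and $\bar Q$ from Proposition 4. A candidate defines a predictor and a loss by
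$$\pi_\theta(y\mid x)=\frac{\sum_{m:y_m=y}\prod_{i\in S}Q_i^m(x_i)}{\sum_m\prod_{i\in S}Q_i^m(x_i)},\qquad\ell_\theta=-\log\max(\gamma,\pi_\theta)\in[0,B].$$

**A good candidate exists.** Let $\theta^*$ be the restriction of $\bar Q$ to $O$. The chain rule for relative entropy gives
$$\mathbb E_{\bar P}\ell_{\theta^*}\le H_{\bar P}(Y\mid X_O)+D(\bar P\|\bar Q).$$
Apply Lemma 12 under $\bar P$ to the Bayes predictor of $P$. This gives $H_{\bar P}(Y\mid X_O)\le H(Y\mid X_O)+B\beta+\kappa\gamma$. Hence
$$\mathbb E_P\ell_{\theta^*}\le H(Y\mid X_O)+c_0\epsilon+\beta+2B\beta+\kappa\gamma.\tag{8}$$

**First sample.** Let $\log K=(c_0\log\kappa+2)/\beta$. Lemma 11 gives $\bar P\{\bar P>K\bar Q\}\le\beta$, so
$$|(P-K\bar Q)_+|\le2\beta.\tag{9}$$
Run Proposition 5 with $\alpha=\beta/(4M)$. With probability at least $1-\beta/4\ge0.95$, its conclusion holds for all $M$ components $Q^m$ of $\bar Q$. Put $W=\sum_{U\in\mathcal L}U$. Since $\min(P,K\bar Q)\le\max_m\min(P,KQ^m)$, we get $|(P-K'W)_+|\le3\beta$.

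Define $\nu_U=\min(P,K'W)\,U/W$, with value zero where $W=0$. Then
$$\nu_U\le K'U,\qquad\sum_U\nu_U\le P,\qquad\sum_U|\nu_U|\ge1-3\beta .$$

**Test functions.** Let $\rho=\beta/(Kn_0)$. Let $\mathcal F$ consist of the bounded Lipschitz functions
$$\Phi_I(R)=-\log\max\Big\{\gamma,\ \frac{\sum_{m\in I}R_m}{\max(\rho,\sum_mR_m)}\Big\},\qquad I\subseteq[M].$$
For $I=\{m:y_m=y_U\}$, we have $\ell_\theta(x,y_U)\le\Phi_I(R_\theta^U(x))\le B$. The first inequality is an equality when the entries of $R_\theta^U(x)$ sum to at least $\rho$.

Let $E$ be the event that the entries of $R^U_{\theta^*}(x)$ sum to less than $\rho$ for some $U\in\mathcal L$. That sum equals $M\bar Q(x_O)/U(x_O)$, so $\bar Q(E)\le n_0\rho$. By (9), $P(E)\le3\beta$.

Take $d$ from Proposition 6, with tameness constant $2K'$ and $\delta=\beta/n_0$.

**Second sample.** Let $\hat P$ be the empirical law of polynomially many fresh samples. With probability at least $0.95$, the following all hold.

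1. Each measure $(\nu_U/P)\hat P$ is $(2K',d)$-tame for $U$, and their total mass is at least $1-4\beta$.
2. $\hat P(E)\le4\beta$.
3. $|\mathbb E_{\hat P}\ell_\theta-\mathbb E_P\ell_\theta|\le\beta$ for every candidate $\theta$.

Each follows from Hoeffding's inequality. For item 1, there are at most $(N+1)^d$ product basis functions of degree at most $d$, and each is bounded by $(2N)^{d/2}$. Their Gram matrix under $\nu_U$ is at most $K'$ times the identity, and we estimate it entrywise. For item 3, the logarithm of the number of candidates is polynomial in $N$.

The algorithm solves a semidefinite program in the sample weights to find measures $w_U$ with these properties:

- $w_U$ is supported on label $y_U$ and is $(2K',d)$-tame for $U$;
- $\sum_Uw_U\le\hat P$;
- $\sum_U|w_U|\ge1-4\beta$.

Item 1 shows that the program is feasible. If it is infeasible, the algorithm returns the empty set. Otherwise it computes $\mathcal C$ by Proposition 6 and returns the candidate $\hat\theta\in\mathcal C$ of least empirical loss. Let $\hat S$ be its set.

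**Accuracy.** Let $\theta'\in\mathcal C$ represent $\theta^*$. The two candidates have the same labels, so they use the same test function $\Phi^U$ for each $U$. Then
$$\begin{aligned}\mathbb E_{\hat P}\ell_{\hat\theta}\le\mathbb E_{\hat P}\ell_{\theta'}&\le\sum_U\int\Phi^U(R^U_{\theta'})\,dw_U+4B\beta\\&\le\sum_U\int\Phi^U(R^U_{\theta^*})\,dw_U+\beta+4B\beta\\&\le\mathbb E_{\hat P}\ell_{\theta^*}+\beta+8B\beta .\end{aligned}$$
The last step uses item 2.

Let $\hat\pi$ be proportional to $\max(\gamma,\pi_{\hat\theta})$. Item 3, inequality (8) and Lemma 12 give
$$H(Y\mid X_{\hat S})\le\mathbb E_P[-\log\hat\pi]\le H(Y\mid X_O)+c_0\epsilon+(4+10B)\beta+2\kappa\gamma .$$
The last two terms sum to $\eta$. This proves Corollary 8, and subtracting from $H(Y)$ proves Theorem 7. ∎

### B.6 Proof of Proposition 9

Let $X$ be uniform on $\{0,1\}^k$. Let $Y$ be the parity of an unknown nonempty set $O$, flipped with probability $\xi\in(0,1/2)$. Put $\epsilon=\log2-h_2(\xi)>0$, where $h_2$ is the binary entropy. Then $f(S)=\epsilon\,\mathbf 1[O\subseteq S]$.

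Disjoint groups of coordinates are independent, so
$$I(X_S;X_{S'}\mid Y)=f(S\cup S')-f(S)-f(S')\le\epsilon .$$
Thus Assumption 1 holds. With $q=|O|$ and $\eta=(1-c)\epsilon/2$, the supposed algorithm returns a set of positive utility with probability at least $0.9$. That set must be $O$. To learn the parity, try every $q$ and test the outputs, together with the empty set, on fresh examples. ∎

### B.7 Proof of Proposition 10

Let $L_0,\dots,L_{2r}$ be the Lagrange polynomials for the nodes $j/(2r)$, and take $q>2r$. The signed measure
$$\delta_{1/q}-\sum_{j=0}^{2r}L_j(1/q)\,\delta_{j/(2r)}$$
annihilates all polynomials of degree at most $2r$. Normalize its positive and negative parts to distributions $\mu_1$ and $\mu_0$. They have equal moments up to order $2r$. Since $L_j(1/q)=\mathbf 1[j=0]+O_r(1/q)$, both $\mu_1(\{1/q\})$ and $\mu_0(\{0\})$ are $1-O_r(1/q)$.

Choose a uniformly random set $O$ of size $q$. Let $Y$ be a uniform bit, and draw $\Theta\sim\mu_Y$. Set $X_i=(B_i,E_i)$, where all entries are independent given $(Y,\Theta)$ and are distributed as follows.

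- $B_i$ is Bernoulli with parameter $\Theta$ for $i\in O$, and $B_i=0$ otherwise.
- $E_i$ equals $Y$ with probability $q^{-2}$, and it is blank otherwise.

Assumption 1 holds with $\epsilon=H(\Theta\mid Y)=O_r(\log q/q)$. As $q\to\infty$, the probability that some $B_i$ equals one tends to $1-1/e$ given $Y=1$, and to $0$ given $Y=0$. Hence, for large $q$,
$$\mathrm{OPT}\ge h_2\big(\tfrac{1-1/e}2\big)-\tfrac12h_2(1/e)-o(1)>\tfrac14 .$$

The utility is $f(S)=\log2-(1-q^{-2})^{|S|}H(Y\mid B_S)$. Let $f_0(S)=\big(1-(1-q^{-2})^{|S|}\big)\log2$. If $|S\cap O|\le2r$, the matching moments make $B_S$ independent of $Y$, so $f(S)=f_0(S)$. If $|S|\ge\sqrt k$, then $|f(S)-f_0(S)|\le e^{-\sqrt k/q^2}$. The oracle answers $f_0$ on these large sets and $f$ on all others.

Fix the algorithm's randomness and run it against $f_0$. Its queries and output are then independent of $O$. A fixed set of size below $\sqrt k$ meets $O$ in more than $2r$ points with probability at most $(q/\sqrt k)^{2r+1}$. The probability that this happens for some small query or for the output is at most
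$$(k^r+1)(q/\sqrt k)^{2r+1},$$
which is below $0.01$ for large $k$. Outside this event, the actual run coincides with the run against $f_0$, and its output $S$ satisfies $f(S)=f_0(S)\le1/q$. ∎
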